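# Planning for Irreversible Subset Expansion: Early Pilots and the Price of an Unknown Final Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the irreversible subset-expansion model of Hong, Jia and Wang, a planner adds one alternative per period and learns from multinomial logit sales at all alternatives added so far. We ask what it is worth to know the final size $n$ in advance. When copies of every feature vector in the unit ball are available and the prior is smooth, the optimal Bayesian regret for a known size is $(1+o(1))\kappa\sqrt{2n/\log n}$, with an explicit constant $\kappa$. An early pilot attains this value. Without the size, the optimal order is $\sqrt n$. The separation follows from a sharp conservation law: the regrets $R_t$ of any one policy satisfy $\sum_{t\le n}R_t^{-2}\le(4+o(1))\kappa^{-2}\log n$. Thompson sampling, like every horizon-free policy, is therefore suboptimal by an unbounded factor. Knowing the size within a factor $L$ multiplies the optimal regret by $\Theta(\min\{L^{1/4},\sqrt{\log n}\})$, and by $(1+o(1))(L^{1/4}+L^{-1/4})/2$ when $L=o(\log^2 n)$. Finally, we give a replacement for the doubling trick that applies to every catalog of alternatives and is order-optimal on the ball.

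**Key words:** online learning, irreversible decisions, multinomial logit choice model, unknown horizon, van Trees inequality

## 1. Introduction

A retailer opening its first stores may not know whether the chain will stop at a regional or a national scale. This matters for experimentation. An unusual store cannot be withdrawn, but it keeps producing sales data that guide every later opening.

Hong et al. (2026) model this situation as an *expansion bandit*. Each period adds one permanent alternative, customers choose among all active alternatives, and performance is the total attraction of the final set. They prove a minimax lower bound of order $\sqrt n$ and analyze two policies. An explore-then-exploit policy, tuned to the final size $n$, has regret $O(n^{2/3})$. Thompson sampling, which never uses $n$, has Bayesian regret $O(\sqrt n\log n)$ in fixed dimension. These results suggest that knowing $n$ is of little use. Standard bandit theory suggests the same, because restarting on doubling epochs preserves polynomial regret rates up to a constant.

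An expansion, however, cannot be restarted. With $\lambda$ arrivals per period, each active alternative receives on the order of $\lambda/t$ customers in period $t$. One opened in period $s$ thus collects on the order of $\lambda\log(n/s)$ observations by period $n$, while its cost in terminal regret does not depend on $s$. Experiments are cheaper when made early, and deciding how many to make early requires knowing $n$. This leads to our question: *how much regret does knowledge of the final size save, and how accurate must that knowledge be?*

### 1.1. Our Contributions

We fix the dimension and the prior and let the final size grow. The sharp constants concern the unit ball, the largest feature set that Hong et al. allow.

**The optimal regret for a known size.** The optimal Bayesian regret is asymptotic to $\kappa\sqrt{2n/\log n}$, where $\kappa=(d-1)\,\mathbb E[e^{\|\theta\|}/\sqrt\lambda]$ and $\theta\in\mathbb R^d$ is the preference parameter (Theorem 1). This is below the $\sqrt n$ order that is unavoidable in ordinary linear bandits on the sphere. The policy that attains it opens a pilot, waits, and commits.

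**A conservation law across sizes.** The largest possible value of $\sum_{t\le n}R_t^{-2}$ is asymptotic to $4\kappa^{-2}\log n$ (Theorem 2). Hence a policy that does not know the size is within a given constant factor of optimal only on a set of sizes of logarithmic density zero. In this regime, a suitable explore-then-exploit policy beats Thompson sampling by an unbounded factor.

**The price of an imprecise forecast.** We determine the cost of knowing $n$ only within a factor $L$ (Theorem 3). For example, $L=16$ asymptotically costs 25%. Once $L$ reaches $\log^2n$, the forecast is no better in order than having none.

**A restart theorem for every catalog.** A known-size rate $n^\alpha\log^\beta n$ with $\alpha>0$ can always be made horizon-free at the cost of a factor $(\log n)^{1-\alpha}$ (Theorem 4). The ball shows that this factor is necessary at $\alpha=1/2$.

### 1.2. Paper Structure

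Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the main results. Section 5 develops the lower bounds. Section 6 gives the policies and proves the main theorems. Section 7 concludes, and the appendices contain the remaining proofs.

## 2. Related Work

Three lines of research bear on our question.

**Learning with irreversible decisions.** The model and objective are those of Hong et al. (2026). So is the idea of estimating preferences from continuing sales at a fixed early set. The harmonic sum that we exploit appears in the proof of their Proposition 8, where it is then relaxed. Their minimax lower bound uses parameters of norm $\Theta(n^{-1/2})$, so it is consistent with our faster rate under a fixed prior. Jacquillat and Li (2026) establish the value of pilots in a covering problem with a few decision rounds and one outcome per facility. Degenne et al. (2018) study free side observations, which arrive exogenously. Here the planner creates its later observations through earlier commitments.

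**Curved action sets and information bounds.** Rusmevichientong and Tsitsiklis (2010) show that the Bayesian regret of the Gaussian linear bandit on the sphere has order $d\sqrt n$, by weighing exploration against estimation error. Keskin and Zeevi (2014) formalize this tradeoff in pricing through the van Trees inequality (Gill and Levit 1995; see Jupp 2010 for manifolds). Güçlü and Bose (2024) explore curved sets by tangential perturbations, and a recent preprint (arXiv:2612.11287) derives sharp $\sqrt n$ constants by balancing probing against information. We use the same tradeoff and the same kind of perturbation. What is new is that information accumulates as a harmonic sum of the *stock* of past exploration, which ties different horizons together.

**Unknown horizons.** Besson and Kaufmann (2018) show that geometric doubling preserves polynomial bandit regret bounds up to constants. Luo and Schapire (2014) measure the cost of an unknown horizon by the ratio to the known-horizon optimum, as we do, and find a constant gap in experts problems. Unbounded gaps occur when the best action depends on the horizon (Amichay and Mansour 2025). Kornowski and Shamir (2026) prove a $\sqrt{\log n}$ gap for the last iterate of gradient descent with a fixed step-size schedule. In our setting the best action does not depend on the horizon, and the gap holds over all policies.

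## 3. Model

### 3.1. Expansion and Poisson–MNL Feedback

Let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^d$. A *catalog* is a nonempty compact set $\mathcal X\subseteq\mathbb B$. Each of its elements is available in as many copies as needed, as in the lower-bound construction of Hong et al. Remark 1 treats finite pools.

In period $t$ the planner opens a unit with feature $x_t\in\mathcal X$. For $i\le t$, write

$$w_i=e^{x_i^\top\theta},\qquad W_t=\sum_{i\le t}w_i,\qquad o_t=\frac1{1+W_t},\qquad p_{it}=o_tw_i,\qquad q_{it}=\frac{w_i}{W_t}.$$

The planner then observes conditionally independent sales counts $Y_{it}\sim\mathrm{Poisson}(\lambda p_{it})$, $i\le t$. A policy chooses each $x_t$ measurably from past counts and an independent random seed. We take policies to be defined for all periods.

### 3.2. Regret and Knowledge of the Final Size

The *gap* of a feature $x$ is $\max_{x'\in\mathcal X}e^{x'^\top\theta}-e^{x^\top\theta}$. The terminal intrinsic-quality loss $\mathrm{Reg}_n$ is the sum of the gaps of $x_1,\dots,x_n$. With $(\lambda,\theta)$ drawn from a known prior, define

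$$R_n(\pi)=\mathbb E_\pi[\mathrm{Reg}_n],\qquad R_n^\star=\inf_\pi R_n(\pi).$$

Both are nondecreasing in $n$ and at most $en$. The policy in $R_n^\star$ may depend on $n$. A *horizon-free* policy is a single policy used for all $n$.

**Definition 1 (Price of a Forecast)** *For $1\le L\le n$, let*
$$\mathrm{Price}(n,L)=\inf_\pi\ \max_{n/L\le t\le n}\frac{R_t(\pi)}{R_t^\star}.$$

### 3.3. Key Assumptions and Notation

**Assumption 1 (Bounded Independent Parameters)** *Under the prior, $\lambda\in[\underline\lambda,\overline\lambda]\subset(0,\infty)$ and $\theta\in\mathbb B$ are independent.*

**Assumption 2 (Smooth Prior)** *We have $d\ge2$, and $\theta$ has a density $g$ that is positive and continuously differentiable on $\mathbb B$.*

The prior in the experiments of Hong et al. satisfies both assumptions. We impose both throughout, except in Section 6.2, which needs only the first. Write

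$$\rho=\|\theta\|,\quad u=\frac\theta\rho,\quad k=d-1,\quad \omega=\frac{\rho e^\rho}{2},\quad \psi=\frac{e^\rho}{\sqrt\lambda},\quad \kappa=k\,\mathbb E[\psi].$$

Assumption 2 gives $\mathbb E[\rho^{-1}\mathbb I\{\rho\le r\}]=O(r)$, and in particular $\mathbb E[\rho^{-1}]<\infty$. Constants may depend on the dimension, catalog and prior, but not on the policy.

## 4. The Value of Knowing the Final Size

**Theorem 1 (Optimal Regret for a Known Size)** *For $\mathcal X=\mathbb B$,*
$$R_n^\star=(1+o(1))\,\kappa\sqrt{\frac{2n}{\log n}}.$$

The next result limits how well one policy can do across sizes.

**Theorem 2 (Conservation Law)** *For $\mathcal X=\mathbb B$,*
$$\sup_\pi\sum_{t=1}^n\frac1{R_t(\pi)^2}=(1+o(1))\,\frac{4\log n}{\kappa^2}.$$

**Corollary 1 (Horizon-Free Policies)** *For $\mathcal X=\mathbb B$, every horizon-free policy $\pi$, including Thompson sampling, satisfies*
$$\limsup_{n\to\infty}\frac{R_n(\pi)}{\sqrt n}\ge\frac\kappa2,\qquad \sum_{t\le n}\frac{\mathbb I\{R_t(\pi)\le pR_t^\star\}}{t}=O(\log\log n)\quad\text{for each fixed }p.$$
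*Some horizon-free policy has $R_n(\pi)=O(\sqrt n)$.*

Since $\sum_{t\le n}1/t\sim\log n$, the sizes at which $\pi$ is within a factor $p$ of optimal have logarithmic density zero.

**Theorem 3 (Price of an Imprecise Forecast)** *Let $\mathcal X=\mathbb B$.*

*(a) Uniformly over $n\ge2$ and $1\le L\le n$, $\mathrm{Price}(n,L)=\Theta(\min\{L^{1/4},\sqrt{\log n}\})$.*

*(b) If $L=o(\log^2n)$, then $\mathrm{Price}(n,L)=(1+o(1))\,(L^{1/4}+L^{-1/4})/2$.*

The orders do not depend on the symmetry of the ball. Call a catalog *curved* if it has nonempty interior and the maximizer $x^\star(v)$ of $v^\top x$ over $\mathcal X$ is a bi-Lipschitz function of the unit vector $v$, with
$$v^\top(x^\star(v)-x)\ge c\,\|x^\star(v)-x\|^2\qquad\text{for all }x\in\mathcal X$$
and a constant $c>0$. Ellipsoids and other smooth convex bodies of positive curvature are examples.

**Proposition 1 (Curved Catalogs)** *For every curved catalog, $R_n^\star=\Theta(\sqrt{n/\log n})$, the supremum in Theorem 2 is $\Theta(\log n)$, and Theorem 3(a) holds.*

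The proof is in Appendix C.

**Remark 1** *Theorems 1–3 also hold for the finite pool containing $n$ copies of each point of an $n^{-2}$-net of $\mathbb B$. A policy for this pool is a policy for $\mathbb B$, and the two oracle values differ by at most $e/n$ at every size $t\le n$. Conversely, rounding a policy to the net changes each intensity by a factor $1+O(n^{-2})$. The two feedback sequences can then be coupled to agree with probability $1-O(1/n)$, so regret changes by $O(1)$.*

## 5. Regret Lower Bounds

### 5.1. A Dispersion–Misalignment Decomposition

A constructed set loses attraction in two ways. Its units can be dispersed, or their average can point in the wrong direction. Up to a bounded contribution from the outside option, only dispersion produces information. Define

$$z_i=x_i-(u^\top x_i)u,\qquad \bar z_t=\frac1t\sum_{i\le t}z_i,\qquad V_t=\min_{c\in\mathbb R^d}\sum_{i\le t}q_{it}\|z_i-c\|^2.$$

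**Lemma 1 (Dispersion–misalignment decomposition)** *Let $\mathcal X=\mathbb B$ and $\gamma\in(0,1)$, and let $c_t$ be the projection of $\bar z_t$ onto $\gamma\mathbb B$. On every path there is a nonnegative, nondecreasing sequence $D_t$ such that*
$$\mathrm{Reg}_t\ge D_t+t\omega\|c_t\|^2,\qquad t\omega V_t\le D_t+2\gamma\,\mathrm{Reg}_t.\tag{1}$$

*Proof.* Put $h_i=1-u^\top x_i\in[0,2]$ and $\ell_i=(e^\rho-w_i)/\omega$, so that $\mathrm{Reg}_t=\omega\sum_{i\le t}\ell_i$. Since $\rho\le1$ and $1-e^{-y}\ge y-y^2/2$ for $y\ge0$,
$$\ell_i=\frac2\rho\big(1-e^{-\rho h_i}\big)\ge2h_i-h_i^2=1-(u^\top x_i)^2\ge\|z_i\|^2.$$
Thus $f_i(c):=\ell_i-2c^\top z_i+\|c\|^2$ is nonnegative, and
$$D_t:=\omega\min_{\|c\|\le\gamma}\sum_{i\le t}f_i(c)$$
is nonnegative and nondecreasing. The minimizer is $c_t$, and $c_t^\top\bar z_t\ge\|c_t\|^2$. This gives the first inequality.

Because $\ell_i$ is a decreasing function of $w_i$, we have $\sum_iq_{it}\ell_i\le t^{-1}\sum_i\ell_i$. Both $q_{it}$ and $1/t$ are at least $w_i/(te^\rho)$, and these lower bounds sum to $1-\mathrm{Reg}_t/(te^\rho)$. Hence $\sum_i|q_{it}-1/t|\le2\,\mathrm{Reg}_t/(te^\rho)$, and
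$$V_t\le\sum_{i\le t}q_{it}f_i(c_t)\le\frac{D_t}{t\omega}+\frac{4\gamma\,\mathrm{Reg}_t}{te^\rho}.$$
Multiply by $t\omega$ and use $\omega\le e^\rho/2$. □

The next lemma is a weighted van Trees inequality on the sphere. It holds for every catalog and is proved in Appendix A.1.

**Lemma 2 (Information inequality)** *Let $c_t(\cdot)$ be a tangent vector field on the unit sphere, determined by $x_1,\dots,x_t$, whose norm and Lipschitz constant are at most $2$. With $c_t$ and its spherical divergence evaluated at the true $u$,*
$$\big(\mathbb E[\psi\operatorname{div}c_t]\big)^2\le4\,\mathbb E[\omega\|c_t\|^2]\Big(C_0+\sum_{s<t}\mathbb E[\omega V_s]\Big),$$
*where $C_0$ depends only on the prior.*

### 5.2. A Regret Inequality for All Sizes

**Proposition 2 (Regret–information tradeoff)** *Let $\mathcal X=\mathbb B$, $a=\kappa^2/4$ and $\eta\in(0,1]$. There is a constant $J_1>0$ such that every policy admits a nonnegative, nondecreasing sequence $b_t$ with*
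$$(1+\eta)R_t\ \ge\ Q_t:=b_t+\frac{at}{J_t},\qquad J_t:=J_1+\sum_{s<t}\frac{b_s}{s},\qquad t\ge1.\tag{2}$$

*Proof.* Choose $\gamma\in(0,1)$ with $(1+3\gamma)(1-\gamma)^{-2}\le1+\eta$, and set $b_t=\mathbb E[D_t]+2\gamma R_t$. By (1),
$$(1+2\gamma)R_t\ge b_t+t\,\mathbb E[\omega\|c_t\|^2],\qquad \mathbb E[\omega V_s]\le b_s/s.\tag{3}$$

Let $\bar x_t=t^{-1}\sum_{i\le t}x_i$ and $\bar h_t=1-u^\top\bar x_t$. The tangent field $u\mapsto\bar z_t=\bar x_t-(u^\top\bar x_t)u$ is $2$-Lipschitz and has divergence $-k(1-\bar h_t)$. Its projection $c_t$ is also tangent and $2$-Lipschitz. The two fields agree where $\|\bar z_t\|<\gamma$. Elsewhere, $2\bar h_t\ge\|\bar z_t\|^2\ge\gamma^2$ and $|\operatorname{div}c_t|\le2k$. Therefore, almost everywhere,
$$-\operatorname{div}c_t\ge k\,(1-6\gamma^{-2}\bar h_t).$$

The mean-value theorem gives $\mathrm{Reg}_t\ge t\rho\bar h_t/e$. Thus, for every $r>0$,
$$\mathbb E[\bar h_t]\le2\,\mathbb P(\rho\le r)+\frac{eR_t}{rt}.$$
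Since $\psi$ is bounded, there is $\delta>0$, independent of the policy and of $t$, such that $R_t\le\delta t$ implies $\mathbb E[-\psi\operatorname{div}c_t]\ge(1-\gamma)\kappa$.

Take $J_1=\max\{C_0,a/(\gamma\delta)\}$. If $R_t\le\delta t$, Lemma 2 yields $\mathbb E[\omega\|c_t\|^2]\ge(1-\gamma)^2a/J_t$, and (3) gives (2). If $R_t>\delta t$, then $at/J_t\le\gamma R_t$, so $Q_t\le(1+3\gamma)R_t$. □

All our lower bounds follow from two deterministic consequences of (2), proved in Appendix A.2.

**Lemma 3 (Consequences of the tradeoff)** *Let $a,J_1>0$, let $b_t$ be nondecreasing with $0\le b_t\le2et$, and define $J_t,Q_t$ as in (2).*

*(i) For all $n$,*
$$\sum_{t\le n}\frac{t}{t+1}\,Q_t^{-2}\le\frac{J_1^2}{a^2}+\frac{1+\log n}{a}.$$

*(ii) There is $K=K(a,J_1)$ such that, if $n\ge2$, $1\le m\le n$, and $Q_t\le A\sqrt t$ for all $m\le t\le n$, then*
$$A^2\ge(1-KA)\,\frac{2a}{\log n}\Big[(n/m)^{1/4}+(m/n)^{1/4}\Big]^2.$$

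## 6. Algorithms

### 6.1. Pilot-then-Commit (PTC)

We estimate preferences by paired comparisons. Suppose that by period $\tau$ we have opened $m$ designated copies of each of $\zeta+\sigma v$ and $\zeta-\sigma v$, where $\|v\|=1$ and $0<\sigma\le1$. List their sales in periods $\tau+1,\dots,\tau'$ chronologically, in uniformly random order within each period. Mark each sale $+1$ or $-1$ according to its side.

The *$N$-sale estimate* of $v^\top\theta$ is $\sigma^{-1}\operatorname{artanh}(\bar\xi)$, where $\bar\xi$ is the average of the first $N$ marks, clipped to $[-\tanh\sigma,\tanh\sigma]$. If there are fewer than $N$ sales, the estimate is $0$. Below, $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis, and the direction of the zero vector is $\mathbf e_1$.

---

**Algorithm 1** Pilot-then-Commit, $\mathrm{PTC}(T,\varepsilon)$

**Input:** a planned size $T$ and $\varepsilon\in(0,1/4]$. Set $S=\sqrt{T/\log T}$, $m_0=\lceil\sqrt T/\log T\rceil$ and $T'=\lceil T/\log^2T\rceil$.

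1. **Free phase.** Follow any policy for $m_0$ periods.
2. **Warm-up.** Open $m_0$ copies of each of $\pm\mathbf e_1,\dots,\pm\mathbf e_d$, and then $m_0$ arbitrary units. From these last $m_0$ periods, form $\hat\theta$ coordinatewise by $N_0$-sale estimates, where $N_0=\lfloor\underline\lambda m_0/(2e(d+2))\rfloor$. Let $\hat\lambda$ be their average total sales per period, clipped to $[\underline\lambda,\overline\lambda]$. Let $\hat\rho$ and $\hat u$ be the norm and direction of $\hat\theta$.
3. **Pilot.**
   - *Narrow, if $\hat\rho\ge\varepsilon$.* Take an orthonormal basis $v_1,\dots,v_k$ of $\hat u^\perp$. Open $m=\lceil S/(\varepsilon^2\hat\rho\sqrt{2\hat\lambda})\rceil$ copies of each $\sqrt{1-\varepsilon^2}\,\hat u\pm\varepsilon v_j$. Set $N=\lfloor(1-\varepsilon)\hat\lambda m\log T\rfloor$.
   - *Wide, otherwise.* Open $m=\lceil S\rceil$ copies of each $\pm\mathbf e_j$. Set $N=\lfloor\underline\lambda m(\log T)/3\rfloor$.
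4. **Wait.** Open $\hat u$ in every period through $T'$. From these periods, form the $N$-sale estimate $\hat\alpha_j$ for each pilot pair.
5. **Commit.** Let $\tilde\theta=\hat\theta+\sum_j\hat\alpha_jv_j$ after a narrow pilot, and $\tilde\theta=\sum_j\hat\alpha_j\mathbf e_j$ after a wide one. Open the direction of $\tilde\theta$ in every later period.

---

**Proposition 3 (Regret of PTC)** *Let $\mathcal X=\mathbb B$. There is a constant $C$ such that, for every $\varepsilon\in(0,1/4]$, every $T\ge T_0(\varepsilon)$ and every free phase,*
$$R_t(\mathrm{PTC}(T,\varepsilon))\le(1+C\varepsilon)\,\kappa\sqrt{\frac{T}{2\log T}}\,\Big(1+\frac tT\Big)\qquad\text{for all }t\ge1.\tag{4}$$

The two terms are the cost of the pilot and the cost of the remaining estimation error. The proof is in Appendix B.1.

### 6.2. Restarting by Replication

A unit opened in a late epoch receives few customers. We compensate by opening logarithmically many copies of each decision of a smaller, simulated expansion.

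**Theorem 4 (Restart Theorem)** *Under Assumption 1, for every catalog there is a horizon-free policy $\pi$ such that*
$$R_n(\pi)\le C+C\sum_{j=1}^{\lceil\log_2n\rceil}j\,R^\star_{\lceil2^j/j\rceil}\qquad\text{for all }n,$$
*where $C$ depends only on $\underline\lambda$ and $\overline\lambda$. In particular, $R_n^\star=O(n^\alpha\log^\beta n)$ with $\alpha>0$ implies $R_n(\pi)=O(n^\alpha\log^{\beta+1-\alpha}n)$.*

The simulation cannot reproduce the outside option, so we first remove it. A *sampling rule* with deterministic counts $M_1,\dots,M_m$ chooses $x_1,\dots,x_m$ in sequence. After choosing $x_s$, it sees $M_s$ independent labels with distribution $(q_{is})_{i\le s}$.

**Lemma 4 (Reduction to fixed sample counts)** *For every $m$ there is a sampling rule with $\sum_{s\le m}M_s/s\le4\overline\lambda(1+\log m)$ and Bayesian regret at most $r_m:=C(R_m^\star+1/m)$, where $C$ depends only on $\overline\lambda$.*

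The proof is in Appendix B.2.

*Proof of Theorem 4.* Fix an integer $K\ge1$ with $\underline\lambda K/(12e^2)\ge4\overline\lambda+\log4$. Epoch $j$ consists of periods $2^j+1,\dots,2^{j+1}$. Let $m_j=\lfloor2^j/(4Kj)\rfloor$, and choose $j_0$ so that $m_j\ge1$ for $j\ge j_0$. Act arbitrarily before epoch $j_0$.

In epoch $j\ge j_0$, run a fresh copy of the rule of Lemma 4 with size $m_j$. When it makes its $s$-th choice, open $Kj$ copies of that feature. Then wait until the copies of its first $s$ choices have made $M_s$ further sales, and pass it the first $M_s$ labels, ordered at random within periods. Each choice has the same number of copies, so the labels have the required law. Stop the run if the epoch ends.

While waiting, and after the run finishes, open a *filler*. The filler is drawn once per epoch, uniformly from the choices of the previous epoch's run if that run finished. Otherwise it is arbitrary.

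*The run finishes with high probability.* During the $s$-th wait, the relevant copies have total intensity at least $\nu s$, where $\nu=\underline\lambda Kj/(3e^22^j)$. The total waiting time within the epoch is therefore stochastically at most $m_j+\sum_s\Gamma_s/(\nu s)$, for independent $\Gamma_s\sim\mathrm{Gamma}(M_s,1)$, with $\Gamma_s=0$ if $M_s=0$. Since $Kjm_j+m_j\le2^{j-1}$, the failure probability is at most
$$\mathbb P\Big(\sum_s\frac{\Gamma_s}{s}>\nu2^{j-1}\Big)\le e^{-\nu2^j/4}\prod_s\Big(1-\frac1{2s}\Big)^{-M_s}\le\exp\Big(4\overline\lambda j-\frac{\underline\lambda Kj}{12e^2}\Big)\le4^{-j}.$$

*Regret.* A stopped run is a prefix of a complete run, so the copies in epoch $j$ cost at most $Kj\,r_{m_j}$ in expectation. The fillers in epoch $j+1$ cost at most
$$2^{j+1}\big(r_{m_j}/m_j+e4^{-j}\big)\le16Kj\,r_{m_j}+2e\,2^{-j}.$$
Sum over epochs, using $\sum_{j\ge j_0}j/m_j<\infty$ and the monotonicity of $R^\star_m$. □

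### 6.3. Proofs of the Main Results

Lemma 3 applies to the sequence in Proposition 2, because $b_t\le2R_t\le2et$. Also $R_t\ge R_1^\star>0$, because the expected gap is positive and continuous on the compact catalog.

*Proof of Theorem 1.* For the upper bound, take $T=t=n$ in (4), and let $n\to\infty$ and then $\varepsilon\to0$. For the lower bound, take a policy with $R_n\le(1+\eta)R_n^\star$. Apply Lemma 3(ii) with $m=n$ and $A=(1+\eta)^2R_n^\star/\sqrt n$, which tends to zero by the upper bound. This gives $A^2\ge(1-o(1))\,2\kappa^2/\log n$. Let $\eta\to0$. □

*Proof of Theorem 2.* For $t\ge1/\eta$, (2) gives $R_t^{-2}\le(1+\eta)^3\frac{t}{t+1}Q_t^{-2}$. The earlier terms have a bounded sum. Lemma 3(i) and $\eta\to0$ prove the upper bound.

For the reverse inequality we nest pilots. Fix an integer $r$, and set
$$T_1=\frac n{\log n},\qquad T_{j+1}=\frac{\sqrt{T_j}}{\log^2T_j},\qquad n_j=\lfloor T_j\log T_j\rfloor.$$
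For $j\le r$, let $\pi_j$ be $\mathrm{PTC}(T_j,\varepsilon)$, with its free phase following $\pi_{j+1}$ when $j<r$. For large $n$ we have $n_1\le n$ and $n_{j+1}\le\sqrt{T_j}/\log T_j$. Hence $\pi_1$ agrees with $\pi_j$ through period $n_j$. Moreover,
$$\sum_{n_{j+1}<t\le n_j}(1+t/T_j)^{-2}\sim T_j,\qquad \log T_j\sim2^{1-j}\log n.$$
Applying (4) on these disjoint ranges gives
$$\sum_{t\le n}R_t(\pi_1)^{-2}\ge\frac{2-o(1)}{(1+C\varepsilon)^2\kappa^2}\,(2-2^{1-r})\log n.$$
Let $r\to\infty$ and $\varepsilon\to0$. □

*Proof of Corollary 1.* If $R_t\le A\sqrt t$ for all large $t$, Theorem 2 gives $A^{-2}\le4/\kappa^2$. Next, if $\sqrt n\le t\le n$ and $R_t\le pR_t^\star$, Theorem 1 gives
$$\frac1t\le(4+o(1))\frac{p^2\kappa^2}{R_t^2\log n}.$$
By Theorem 2, these values of $1/t$ sum to at most $(16+o(1))p^2$. The interval $[2,n]$ is covered by $O(\log\log n)$ ranges of this form. The last claim is Theorem 4 with $\alpha=1/2$ and $\beta=-1/2$. □

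*Proof of Theorem 3.* It suffices to consider large $n$. First let $L\le\log^2n$. Then $R_t^\star\sim\sqrt{8at/\log n}$ uniformly over $n/L\le t\le n$. With $T=n/\sqrt L$, (4) gives
$$\frac{R_t}{R_t^\star}\le(1+C\varepsilon+o(1))\frac{\sqrt{T/t}+\sqrt{t/T}}2\le(1+C\varepsilon+o(1))\frac{L^{1/4}+L^{-1/4}}2.$$

Conversely, suppose a policy has maximal ratio $p$ on this range. Lemma 3(ii), with $m=\lceil n/L\rceil$ and $A=(1+2\eta)p\sqrt{8a/\log n}$, gives
$$(1+2\eta)^2p^2\ge(1-KA)(1-o(1))\Big(\frac{L^{1/4}+L^{-1/4}}2\Big)^2.$$
If $KA\ge1/2$, then $p=\Omega(\sqrt{\log n})$. Otherwise $p=\Omega(L^{1/4})$. This proves (a) for $L\le\log^2n$. If $L=o(\log^2n)$, we may assume $p\le2L^{1/4}$, so $A\to0$. Letting $\eta,\varepsilon\to0$ proves (b).

For $L>\log^2n$, the lower bound follows from monotonicity in $L$. The upper bound follows from Theorem 1 and the $O(\sqrt t)$ policy of Corollary 1. □

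## 7. Conclusion

In an irreversible expansion, an early experiment costs the same as a late one and yields logarithmically more data. On curved catalogs, a planner who knows the final size can use this to reduce regret by a factor of order $\sqrt{\log n}$. No single policy obtains this saving at more than a vanishing fraction of sizes on the logarithmic scale. The results are asymptotic for a fixed dimension and prior, and they do not rank policies at moderate sizes.

Two questions remain open. The first is the exact constant of the horizon-free $\sqrt n$ rate, which we bound below by $\kappa/2$. The second is the value of a forecast when good candidates are scarce, so that the oracle's selection threshold itself moves with the final size.

## References

Amichay O, Mansour Y (2025) Rising rested MAB with linear drift. arXiv:2501.04403.

Besson L, Kaufmann E (2018) What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971.

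Degenne R, Garcelon E, Perchet V (2018) Bandits with side observations: Bounded vs. logarithmic regret. arXiv:1807.03558.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1(1–2):59–79.

Güçlü A, Bose S (2024) Tangential randomization in linear bandits (TRAiL): Guaranteed inference and regret bounds. arXiv:2411.12154.

Hong Y, Jia H, Wang C (2026) Learning for irreversible subset expansion: Objective degeneracy and Thompson sampling under information dilution. Preprint.

Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps (2026). arXiv:2612.11287.

Jacquillat A, Li ML (2026) Learning to cover: Online learning and optimization with irreversible decisions. *Management Science*, Articles in Advance.

Jupp PE (2010) A van Trees inequality for estimators on manifolds. *Journal of Multivariate Analysis* 101(8):1814–1825.

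Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5):1142–1167.

Kornowski G, Shamir O (2026) Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.

Luo H, Schapire RE (2014) Towards minimax online learning with unknown time horizon. *International Conference on Machine Learning*. arXiv:1307.8187.

Rusmevichientong P, Tsitsiklis JN (2010) Linearly parameterized bandits. *Mathematics of Operations Research* 35(2):395–411.

## Appendix A: Supporting Material for Section 5

### A.1. Proof of Lemma 2

Fix $\lambda$, $\rho$, the policy's seed, and the counts from periods $1,\dots,t-1$. These determine $x_1,\dots,x_t$ and hence the field $c_t(\cdot)$. Let $\mathcal L(u)$ be the product-Poisson likelihood of the counts. The tangent field $g(\rho u)\mathcal L(u)c_t(u)$ is Lipschitz, so its divergence integrates to zero over the sphere. Multiply by $\psi$, sum over the counts, and integrate over the seed, $\lambda$ and $\rho$. We obtain
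$$\mathbb E[\psi\operatorname{div}c_t]=-\mathbb E[\psi\,c_t^\top Z],$$
where $Z$ is the spherical gradient of $\log(g(\rho u)\mathcal L(u))$:
$$Z=\rho(I_d-uu^\top)\nabla\log g(\theta)+\rho\sum_{s<t}\sum_{i\le s}(Y_{is}-\lambda p_{is})(z_i-\mu_s),\qquad \mu_s=\sum_{i\le s}p_{is}z_i.$$

Given $(\lambda,\theta)$, the period terms are martingale differences. The conditional second moment of the $s$-th term is $\lambda\rho^2$ times
$$\sum_{i\le s}p_{is}\|z_i-\mu_s\|^2=(1-o_s)\Big(V_s+o_s^2\Big\|\sum_{i\le s}q_{is}z_i\Big\|^2\Big)\le V_s+\frac{e^2}{s^2}.$$
Since $\psi^2/\omega=4\omega/(\lambda\rho^2)$, orthogonality gives
$$\mathbb E\Big[\frac{\psi^2\|Z\|^2}{\omega}\Big]\le4\,\mathbb E\Big[\frac{\omega\|\nabla\log g\|^2}{\lambda}\Big]+4\sum_{s<t}\mathbb E\Big[\omega\Big(V_s+\frac{e^2}{s^2}\Big)\Big]\le4\Big(C_0+\sum_{s<t}\mathbb E[\omega V_s]\Big).$$
Cauchy–Schwarz completes the proof. □

### A.2. Proof of Lemma 3

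*Part (i).* For real $s\in[t,t+1)$, define
$$J(s)=J_t+(s-t)\frac{b_t}t,\qquad Q(s)=b_t+\frac{as}{J(s)},\qquad \Psi(s)=\frac{J(s)}{aQ(s)}.$$
Differentiating and substituting $s/J=(Q-b_t)/a$ gives
$$\Psi'=-\frac1{Q^2}+\frac1{at}\cdot\frac{b_t(2Q-b_t)}{Q^2}\le-\frac1{Q^2}+\frac1{at}.$$
The function $J$ is continuous and $b_t$ is nondecreasing, so $\Psi$ can only jump downward at integers. Also $\Psi\ge0$ and $\Psi(1)\le J_1^2/a^2$. Therefore
$$\int_1^{n+1}Q(s)^{-2}\,ds\le\frac{J_1^2}{a^2}+\frac{1+\log n}a.$$
Finally, $Q(s)\le(s/t)Q_t$ on $[t,t+1)$, so the integral over this interval is at least $\frac t{t+1}Q_t^{-2}$.

*Part (ii).* Let $K=\max\{1,(J_1+4e+2)/a\}$. The claim is trivial if $A>1$, so assume $A\le1$. In the sum defining $J_n$, use $b_s\le2es$ for $s\le\lceil\sqrt n\rceil$. For the other terms, use $b_s\le b_m$ if $s\le m$ and $b_s\le A\sqrt s$ if $s>m$. This gives
$$J_n\le(J_1+4e+2)\sqrt n+\tfrac12b_m\log n.$$
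The bound $Q_n\le A\sqrt n$ implies $\sqrt n\le AJ_n/a$. Hence $(1-KA)J_n\le\frac12b_m\log n$. By monotonicity of $b$ and $J$, followed by Cauchy–Schwarz,
$$A^2\sqrt{mn}\ge Q_mQ_n\ge\Big(b_m+\frac{am}{J_n}\Big)\Big(\frac{an}{J_n}+b_m\Big)\ge\frac{ab_m}{J_n}(\sqrt n+\sqrt m)^2.$$
Combining the last two inequalities proves the claim. □

## Appendix B: Supporting Material for Section 6

### B.1. Regret of Pilot-then-Commit

**Lemma 5 (Paired comparisons)** *In the setting of Section 6.1, condition on $(\lambda,\theta)$ and the history through $\tau$, and suppose this history determines $m,\zeta,\sigma,v,N,\tau'$. Let $\hat\alpha$ be the $N$-sale estimate of $\alpha=v^\top\theta$, and let*
$$\mu=2\lambda m\,e^{\zeta^\top\theta-\rho}\log\frac{\tau'+2}{\tau+2}.$$
*If $1\le N\le(1-\gamma)\mu$ with $\gamma\in(0,1)$, then, whatever is opened after $\tau$,*
$$\mathbb E(\hat\alpha-\alpha)^2\le\frac{\cosh^4\sigma}{\sigma^2N}+e^{-\gamma^2\mu/2},\qquad \mathbb P(|\hat\alpha-\alpha|>r)\le2\exp\Big(-\frac{\sigma^2Nr^2}{2\cosh^4\sigma}\Big)+e^{-\gamma^2\mu/2}.$$

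*Proof.* Given the past and the number of designated sales in a period, their marks are independent with mean $\tanh(\sigma\alpha)$. We may therefore generate the process by reading marks from a single i.i.d. sequence. Let $\alpha^\circ$ be the estimate formed from its first $N$ terms. Clipping cannot increase the error, and $\operatorname{artanh}$ is $\cosh^2\sigma$-Lipschitz on the clipping interval. The variance bound for a sample mean and Hoeffding's inequality give the first term in each bound for $\alpha^\circ$.

In period $s$, the designated units have total intensity at least $2\lambda me^{\zeta^\top\theta}/((s+1)e^\rho)$. Their total sales thus dominate a $\mathrm{Poisson}(\mu)$ variable, and are fewer than $N$ with probability at most $e^{-\gamma^2\mu/2}$. On that event the error is $|\alpha|\le1$. Off it, $\hat\alpha=\alpha^\circ$. □

*Proof of Proposition 3.* Limits are taken as $T\to\infty$ with $\varepsilon$ fixed. Constants in $O(\varepsilon)$ depend on neither $\varepsilon$ nor $T$. If $x$ is the direction of a vector $\vartheta$, then $\|x-u\|\le2\|\vartheta-\theta\|/\rho$, so the gap of $x$ is at most
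$$\rho e^\rho(1-u^\top x)=\omega\|x-u\|^2\le\frac{2e\|\vartheta-\theta\|^2}{\rho}.\tag{5}$$
For every $t$, the regret is at most the total cost of phases 1–4 plus $t$ times the expected gap in phase 5.

*Step 1 (free phase, warm-up and wait).* The first two phases cost $O(m_0)=o(S)$. For the warm-up pairs, Lemma 5 applies with $\gamma=1/2$, since $\mu\ge\underline\lambda m_0/(e(d+2))$. Thus $\mathbb E[\|\hat\theta-\theta\|^2\mid\lambda,\theta]=O(1/m_0)$. By (5) and $\mathbb E[\rho^{-1}]<\infty$, the wait costs $O(T'/m_0)=o(S)$.

Define
$$\mathcal G=\{\|\hat\theta-\theta\|\le T^{-1/5},\ |\hat\lambda-\lambda|\le T^{-1/5}\}.$$
The count defining $\hat\lambda$ lies stochastically between Poisson variables with means $\lambda(m_0-e)$ and $\lambda m_0$. Since $m_0T^{-2/5}\ge T^{1/10}/\log T$, Poisson tail bounds and Lemma 5 give $\mathbb P(\mathcal G^c)\le T^{-2}$ for large $T$.

In both branches, $m=\Theta(S)$ and the pilot ends at a time $\tau=\Theta(S)$. Hence $\mathcal G^c$ contributes $o(S)$ to the pilot cost and $o(S/T)$ to the final gap. Also,
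$$\log\frac{T'+2}{\tau+2}=\Big(\frac12+o(1)\Big)\log T.$$
In Steps 2 and 3 we condition on $(\lambda,\theta)$ and the history through $\tau$. All estimates there are uniform on $\mathcal G$.

*Step 2 (narrow pilot).* Here $\hat\rho/\rho\to1$, $\hat\lambda/\lambda\to1$ and $\|\hat u-u\|\to0$. Each pilot feature satisfies $\|x-\hat u\|^2\le\varepsilon^2(1+\varepsilon^2)$. By (5), the pilot costs at most
$$(1+O(\varepsilon))\,2km\omega\varepsilon^2=(1+O(\varepsilon))\,\frac{k\psi S}{\sqrt2}.\tag{6}$$

The center $\zeta=\sqrt{1-\varepsilon^2}\,\hat u$ satisfies $\zeta^\top\theta-\rho\ge-\varepsilon^2-o(1)$. Therefore $\mu\ge(1-\varepsilon^2-o(1))\lambda m\log T$, and $N\le(1-\varepsilon/2)\mu$ for large $T$. With $\alpha_j=v_j^\top\theta$, Lemma 5 gives
$$\mathbb E\|\hat\alpha-\alpha\|^2\le(1+O(\varepsilon))\frac{k}{\varepsilon^2N}.$$

Let $\beta=\hat u^\top\theta$. On $\mathcal G$, both $|\beta-\hat\rho|$ and $\|\alpha\|$ are at most $T^{-1/5}$, so $\beta>0$. The vector
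$$\frac{\hat\rho}{\beta}\,\theta=\hat\theta+\frac{\hat\rho}{\beta}\sum_j\alpha_jv_j$$
has direction $u$. Both it and $\tilde\theta$ have norm at least $\hat\rho$, and normalization is $\hat\rho^{-1}$-Lipschitz on such vectors. Hence the committed feature $x$ satisfies
$$\|x-u\|\le\frac{\|\hat\alpha-\alpha\|+O(T^{-2/5})}{\hat\rho}.$$
Since $N=\Theta(\sqrt{T\log T})$, we have $T^{-4/5}=o(1/N)$. By (5) and $S\log T=T/S$, the expected final gap is at most
$$(1+O(\varepsilon))\frac{\omega k}{\rho^2\varepsilon^2N}=(1+O(\varepsilon))\frac{k\psi S}{\sqrt2\,T}.\tag{7}$$

*Step 3 (wide pilot).* Here $\rho\le2\varepsilon$. Every gap is at most $2e\rho$, so the pilot costs $O(\varepsilon)S$. We have $\mu\ge(e^{-1}-o(1))\lambda m\log T$, so Lemma 5 applies with a fixed $\gamma>0$. It gives $\mathbb E\|\tilde\theta-\theta\|^2\le CS/T$, with $C$ independent of $\varepsilon$. By (5), this branch contributes at most
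$$2eC\,\frac ST\,\mathbb E[\rho^{-1}\mathbb I\{\rho\le2\varepsilon\}]=O(\varepsilon)\frac ST$$
to the unconditional expected final gap.

Averaging (6) and (7) over the prior and adding the other contributions proves (4). □

### B.2. Proof of Lemma 4

Take a policy $\pi$ with $R_m(\pi)\le R_m^\star+1/m$. Define an auxiliary law $\mathbb P^0$ with the same prior and policy. Under it, the period totals $M_s$ are i.i.d. $\mathrm{Poisson}(\lambda)$ given $\lambda$, and each sale is assigned independently according to $(q_{is})_{i\le s}$. By Assumption 1, $(\lambda,M_1,\dots,M_m)$ is independent of $\theta$ and the seed under $\mathbb P^0$. The true law has density
$$\Lambda=\prod_{s\le m}e^{\lambda o_s}(1-o_s)^{M_s}$$
with respect to $\mathbb P^0$.

We have $o_s\le e/(e+s)$, which implies $\log(1-o_s)\ge-o_s-2o_s^2$. Also $0\le o_s-o_{s+1}=w_{s+1}o_so_{s+1}\le e^3/s^2$. With $Z_s=\sum_{i\le s}(M_i-\lambda)$, summation by parts gives $\log\Lambda\ge-U$, where
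$$U=\frac{e|Z_m|}m+e^3\sum_{s<m}\frac{|Z_s|}{s^2}+2e^2\sum_{s\le m}\frac{M_s}{s^2}.$$
This variable depends only on $\lambda$ and the totals. Since $\mathbb E^0|Z_s|\le(\overline\lambda s)^{1/2}$, we have $\mathbb E^0U\le C_1$ for a constant $C_1$ depending only on $\overline\lambda$.

By Markov's inequality, the event
$$E=\Big\{U\le4C_1,\ \sum_{s\le m}M_s/s\le4\overline\lambda(1+\log m)\Big\}$$
has $\mathbb P^0(E)\ge1/2$. Moreover, $R_m(\pi)\ge e^{-4C_1}\,\mathbb E^0[\mathbb I_E\,\mathrm{Reg}_m]$. Some value of $(\lambda,M_1,\dots,M_m)$ in $E$ therefore has conditional expected loss at most $2e^{4C_1}R_m(\pi)$. Under this conditioning, $\theta$ still has its prior law. Running $\pi$ with these fixed totals gives the required sampling rule. □

## Appendix C: Proof of Proposition 1

*Regret inequality.* Curvature and the mean-value theorem give $\omega\sum_{i\le t}\|x_i-x^\star(u)\|^2\le C\,\mathrm{Reg}_t$. Let $\hat u_t$ be a measurably chosen unit vector minimizing $\|x^\star(v)-\bar x_t\|$ over $v$. The bi-Lipschitz property gives $\|\hat u_t-u\|\le C\|\bar x_t-x^\star(u)\|$. Together with $q_{it}\le e^2/t$, this yields
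$$\mathbb E[\omega\|\hat u_t-u\|^2]\le CR_t/t,\qquad \mathbb E[\omega V_t]\le CR_t/t.$$

Apply Lemma 2 to $c_t=\hat u_t-(u^\top\hat u_t)u$. This field satisfies $\|c_t\|\le\|\hat u_t-u\|$ and $-\operatorname{div}c_t=k(1-\|\hat u_t-u\|^2/2)$. For every $r>0$,
$$\mathbb E\|\hat u_t-u\|^2\le4\,\mathbb P(\rho\le r)+\frac{CR_t}{rt}.$$
Hence there is $\delta>0$ such that $R_t\le\delta t$ implies $\mathbb E[-\psi\operatorname{div}c_t]\ge\kappa/2$. In that case Lemma 2 gives, for a constant $a\in(0,\delta]$,
$$R_t\ge\frac{at}{1+\sum_{s<t}R_s/s}.$$
The same inequality is immediate when $R_t>\delta t$. Thus (2) holds with this $a$ and with $\eta=1$, $b_t=R_t$ and $J_1=1$.

*Policy.* Choose $\zeta$ and $\sigma>0$ with $\zeta\pm\sigma\mathbf e_j\in\mathcal X$ for all $j$. Modify Algorithm 1 as follows: replace $\pm\mathbf e_j$ by these pairs, always use the wide pilot, divide $N_0$ and $N$ by $e$ and round down, and open $x^\star(v)$ in place of a direction $v$. Lemma 5 still applies, because $e^{\zeta^\top\theta-\rho}\ge e^{-2}$. The gap of $x^\star(v)$ is at most
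$$e\rho\,(u-v)^\top(x^\star(u)-x^\star(v))\le C\rho\|u-v\|^2,$$
so the final bound in (5) holds up to a constant. The pilot costs $O(S)$. Steps 1 and 3 of Appendix B.1, with $\mathbb E[\rho^{-1}]$ in place of its truncation, then give
$$R_t\le C\sqrt{T/\log T}\,(1+t/T)\qquad\text{for all }t.$$

*Conclusion.* We now have (2) and (4) with different constants. The proofs of Theorems 1 and 3(a), together with Theorem 4, give the stated orders. Lemma 3(i) gives $\sum_{t\le n}R_t^{-2}=O(\log n)$ for every policy. The policy with $T=n$ has $\sum_{t\le n}R_t^{-2}\ge n/R_n^2=\Omega(\log n)$. □
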